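# A majority threshold for learning languages in groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber asked when a learner that reads one text for the union of $n$ languages can divide these languages into $m$ groups, but not into more. For unrestricted classes they obtained a strict hierarchy governed by the difference $d=n-m$. We show that for indexed families, whose languages may overlap arbitrarily, the upper half of this hierarchy collapses up to finitely many languages. If $m>n/2+1$, then every infinite indexed family that is behaviourally correctly learnable in $m$ groups becomes explanatorily learnable, language by language, after at most $(2d+1)(2d+2)$ of its languages are deleted. In the same range, behaviourally correct and explanatory learning in groups coincide on indexed families. Both statements fail for every $m\le n/2+1$. We also consider two necessary conditions for explanatory learning in groups: the unions are learnable, and each union has a grouping that fits all its representations. They suffice for all indexed families exactly when $m=1$ or $m>(n+1)/2$. For every other $m$, the oracles that make them sufficient are exactly those whose jump has PA degree relative to the halting problem.

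*Keywords:* Learning in the limit; Unions of languages; Classification; Indexed families; Cover-free families; Oracles

## 1. Introduction

Suppose that examples from $n$ languages reach a learner in one stream, without labels. Telling all the languages apart may be too hard, while sorting them into a few groups may still be possible. Jain and Kinber [8] formalized this situation within Gold's paradigm [7]. Under their criteria $[m,n]\mathbf{MultEx}$ (explanatory learning) and $[m,n]\mathbf{MultBc}$ (behaviourally correct learning), the learner must partition the input languages into at least $m$ groups and find a grammar for the union of each group. Their main question was when $m$ groups can be learned although no finer classification can. They showed that this happens for every $m<n$, and they identified $n-m$ as the main parameter.

Their separating classes consist of disjoint languages and are defined by non-effective diagonalization. Concrete classes, such as the regular, context-free or pattern languages, are *indexed families*: they can be listed so that membership is uniformly decidable. For an indexed family of disjoint non-empty languages the problem is trivial, since the learner can look up the language to which each example belongs. For indexed families, therefore, the question concerns overlapping languages, the case left for future work in [8].

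Our goal is to find out when, for indexed families, a coarse classification is really easier than a complete one. The answer depends on whether $m$ exceeds roughly $n/2$.

Earlier work on indexed families deals with the two ends of the scale. Angluin [1] characterized their learnability, and Wright [15] gave a sufficient condition for learning unions as a whole. Jain, Ng and Tay [9] characterized discerning learnability, in which every member of a union of at most $n$ languages must be named. Our main combinatorial result extends to partial decoding the principle that unique decodability of unions forces cover-freeness. That principle is due to Kautz and Singleton [12]; see [4] for unions of exactly $n$ sets. Other forms of partial decoding are studied in [5,16], where the aim is to bound the size of a code. The threshold we obtain resembles Trakhtenbrot's majority theorem for frequency computation [14].

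Our results are as follows. Throughout the paper, $1\le m\le n$ and $d=n-m$.

Suppose first that $m>n/2+1$. Then every infinite indexed family in $[m,n]\mathbf{MultBc}$ belongs to $[n,n]\mathbf{MultEx}$ after at most $(2d+1)(2d+2)$ languages are deleted (**Theorem 12**). In this range, the whole advantage of coarse classification comes from a bounded number of exceptional languages. Without any deletion, $\mathbf{MultBc}$ and $\mathbf{MultEx}$ coincide on indexed families in this range, also when the sizes of the groups are bounded (**Theorem 11**). Both results rest on a structure theorem for arbitrary families of sets (**Theorem 10**).

The threshold is exact. If $m\le n/2+1$ and $m<n$, then some indexed family of finite languages is learnable in $m$ groups, while none of its cofinite subclasses is learnable in $m+1$ groups (**Theorem 14**). So the threshold is the same in the setting of finite intersections proposed in [8]. For all $m\le n/2+1$, behaviourally correct learning of indexed families is strictly stronger than explanatory learning (**Theorem 16**).

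Finally, explanatory learning in $m$ groups requires that the unions be learnable and that each union have a grouping that fits all its representations. These conditions characterize the indexed families in $[m,n]\mathbf{MultEx}$ if $m=1$ or $m>(n+1)/2$ (**Theorem 19**). For every other $m$ they do not even guarantee two groups, and we determine exactly which oracles remove this obstacle (**Theorem 20**).

## 2. Notations and preliminaries

We follow [13] for recursion theory. $N$ is the set of natural numbers, $|S|$ is the cardinality of $S$, and $\subset$ denotes proper inclusion. Tuples and strings are identified with their codes. $W_e$ is the r.e. language with grammar $e$, and $W_{e,j}$ is the finite part of it enumerated in $j$ steps. $K$ is the halting problem, $O'$ is the jump of an oracle $O$, and $\varphi^K_e$ is the $e$th partial $K$-recursive function.

A class $\{L_i\mid i\in N\}$ is an *indexed family* if the relation $x\in L_i$ is recursive. A class $\{L_i\mid i\in I\}$ is *limit-r.e.* if this relation is r.e. and $I$ is a $\Sigma_2$ set. Inequality of r.e. sets is $\Sigma_2$, so a limit-r.e. class remains limit-r.e. when finitely many languages are deleted.

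A *text* for $L$ is an infinite sequence that lists the elements of $L$, possibly with pauses. The set of elements occurring in a sequence $\sigma$ is $\mathrm{content}(\sigma)$. A *learner* is a total recursive map from finite sequences to $N$. A class is in $\mathbf{TxtEx}$ if some learner converges, on each text for each member, to a grammar for that member [7].

A sequence $\sigma$ is *stabilizing* for a learner $\mathbf M$ on $L$ if $\mathrm{content}(\sigma)\subseteq L$ and $\mathbf M(\tau)=\mathbf M(\sigma)$ for all extensions $\tau$ of $\sigma$ with content in $L$. If $\mathbf M$ $\mathbf{TxtEx}$-identifies $L$, then such a sequence exists, and for every such sequence $\mathbf M(\sigma)$ is a grammar for $L$ [3].

**Definition 1.** (a) $\mathcal L^n$ is the class of unions of $n$ distinct members of $\mathcal L$. A *representation* of $U$ is a set $P\subseteq\mathcal L$ with $|P|=n$ and $\bigcup P=U$.

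(b) A list $V_1,\dots,V_k$ is an *$(m,r)$-grouping* of $P$ if $k\ge m$ and $P$ has a partition into non-empty *blocks* $P_1,\dots,P_k$, each of size at most $r$, with $\bigcup P_u=V_u$. The order of the list is irrelevant, and entries may repeat.

A *hypothesis* is the canonical index of a finite set of grammars. It denotes the list of their languages, with one entry for each grammar. By padding, repeated entries can be given distinct grammars.

**Definition 2** ([8]). (a) $\mathcal L\in[m,r,n]\mathbf{MultBc}$ if there is a learner with the following property. For each $P\subseteq\mathcal L$ of size $n$ and each text for $\bigcup P$, all but finitely many of its outputs denote $(m,r)$-groupings of $P$.

(b) $\mathcal L\in[m,r,n]\mathbf{MultEx}$ if, in addition, the outputs converge on each such text.

We omit $r$ when $r=n$, and we append $[O]$ when the learner may consult the oracle $O$. Note that $\mathcal L\in[1,n]\mathbf{MultEx}$ iff $\mathcal L^n\in\mathbf{TxtEx}$.

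**Theorem 3** (Angluin [1]). *An indexed family $\{L_i\}$ is in $\mathbf{TxtEx}$ iff there are uniformly r.e. finite sets $T_i\subseteq L_i$ (tell-tales) such that no $j$ satisfies $T_i\subseteq L_j\subset L_i$.*

If $\mathcal L$ is an indexed family with at least $n$ members, then $\mathcal L^n$ is also an indexed family, because the tuples of indices of distinct languages form an r.e. set.

The learner sees only the union, so its answer must fit every representation.

**Definition 4.** An $(m,r)$-grouping is *safe* for $U\in\mathcal L^n$ if it is an $(m,r)$-grouping of every representation of $U$. A partition of a representation is *safe* if its block unions form a safe grouping. $\mathcal L$ is *$(m,r,n)$-groupable* if every $U\in\mathcal L^n$ has a safe $(m,r)$-grouping.

Groupability passes to subclasses.

**Proposition 5.** *If a learner, recursive or not, $[m,r,n]\mathbf{MultBc}$-identifies $\mathcal L$, then $\mathcal L$ is $(m,r,n)$-groupable.*

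**Proof.** Fix a text for $U$ and a representation $P$. Since $P$ has finitely many groupings, the learner's outputs denote one of them infinitely often. The same text serves for every other representation of $U$, so this grouping is safe. ■

**Proposition 6.** *Suppose $\mathcal L=\{L_i\mid i\in I\}$ is limit-r.e. and $\mathcal L^n\in\mathbf{TxtEx}$.*

(a) *Some learner converges, on each text for each $U\in\mathcal L^n$, to a tuple of indices of a representation of $U$.*

(b) *If a partial $O'$-recursive function finds a safe partition for every such tuple, then $\mathcal L\in[m,r,n]\mathbf{MultEx}[O]$.*

**Proof.** Let $\mathbf M$ identify $\mathcal L^n$, and let $g$ be a grammar for $U$. Consider this condition on $(i_1,\dots,i_n,\sigma)$: the indices lie in $I$, they name distinct languages, and $\sigma$ is stabilizing for $\mathbf M$ on both $W_g$ and $L_{i_1}\cup\dots\cup L_{i_n}$. The condition is $\Sigma_2$, it has a solution, and every solution gives a representation of $U$. Thus $K$ finds a representation from $g$. Since $\mathbf M$ supplies $g$ in the limit, both parts follow from the Limit Lemma. ■

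## 3. Learning languages in many groups

We first study groupability without any assumption of effectiveness. The word *groupable* by itself means $(m,n)$-groupable. Note that $m>n/2+1$ iff $n\ge 2d+3$.

**Definition 7.** Let $H\in\mathcal L$.

(a) A *cover* of $H$ is a non-empty finite set $C\subseteq\mathcal L-\{H\}$ with $H\subseteq\bigcup C$. It is *small* if $|C|\le d+1$. The least size of a cover is $c(H)$, with $c(H)=\infty$ if there is none.

(b) $H$ is *reducible* if it equals the union of one of its covers, and *irreducible* otherwise.

(c) $H$ is *unstable* if $H\in P-Q$ for two representations $P,Q$ of the same union.

These notions are relative to $\mathcal L$. An irreducible member remains irreducible in every subclass that contains it.

Whenever we compare representations $P,Q,\dots$ of one union, we fix a safe grouping $V_1,\dots,V_k$ and partitions with $\bigcup P_u=\bigcup Q_u=\dots=V_u$. A member of $P$ is *alone* if its block has size one. Since $\sum_u(|P_u|-1)\le d$, the following facts hold.

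- **(F1)** Every block has at most $d+1$ members. At most $2d$ members of $P$ are not alone.
- **(F2)** A block of size $q$, together with all other blocks of size at least two, has at most $q+2(d-q+1)=2d+2-q$ members.
- **(F3)** If $H\in P_u$ and $H\notin Q$, then $Q_u$ is a small cover of $H$. If $H$ is also irreducible, then it is not alone in $P$.

**Proposition 8.** *Suppose $n\ge2d+2$ and $\mathcal L$ is groupable.*

(a) *Each member of $\mathcal L$ contains only finitely many members, and properly contains fewer than $n$ irreducible ones.*

(b) *Each reducible member is a union of at least two irreducible members properly contained in it.*

**Proof.** (a) By (F1), at least two members of any representation are alone. A member $Z$, together with any $n-1$ members properly contained in it, represents $Z$. If there are infinitely many such members, choose $n-1$ that differ from all entries of the safe grouping for $Z$. Then only $Z$ can be alone, a contradiction. If there are $n$ irreducible ones, then each is omitted by some representation, and (F3) gives the same contradiction.

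(b) Use induction on the number of members contained in the given one. ■

The next proposition is the main step. We try to put many covered languages, with their covers, into one input. There is room for only a few covers. However, a safe grouping lets us replace the covers collected so far by a smaller set, and this makes room for the next one.

**Proposition 9.** *Suppose $n\ge 2d+2$, $\mathcal L$ is groupable, $|\mathcal L|>n$, and $c(H_0)=p\le d+1$. Then at most $2d$ irreducible members $H\ne H_0$ satisfy*
$$c(H)\le p+n-2d-3 .$$

**Proof.** Suppose $H_1,\dots,H_{2d+1}$ are distinct members of this kind. Say that a finite set $R\subseteq\mathcal L$ *absorbs* $H$ if $H\in R$ and $R-\{H\}$ is a cover of $H$. We construct sets $R_i$ such that
$$R_i\text{ absorbs }H_0,\dots,H_i,\qquad |R_i|\le 2d+3-p .$$
Let $R_0$ consist of $H_0$ and a cover of size $p$. The size bound holds because $p\le d+1$.

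Given $R_{i-1}$, add $H_i$ and a smallest cover of $H_i$. The result has at most
$$(2d+3-p)+1+(p+n-2d-3)=n+1$$
members. Extend it to a set $R\subseteq\mathcal L$ of size exactly $n+1$. The sets $P^j=R-\{H_j\}$, for $0\le j\le i$, all represent $\bigcup R$. Write $P=P^0$.

By (F3), none of $H_1,\dots,H_i$ is alone in $P$. For $i=2d+1$ this contradicts (F1). It remains to construct $R_i$ for $i\le 2d$.

By (F3), some block of $P$ covers $H_0$, and this block has at least $p$ members. Let $R_i$ consist of $H_0$, this block, and all blocks of $P$ of size at least two. Then $H_0,\dots,H_i\in R_i$, and $R_i$ absorbs $H_0$. By (F2), $|R_i|\le 2d+3-p$.

Fix $j$ with $1\le j\le i$, and put $Y=\bigcup(R_i-\{H_j\})$. Call $L\in P^j$ *moved* if $L\in P^j_v-P_v$ for some $v$. We claim that every moved language is a subset of $Y$.

Otherwise, let $L\in P^j_v-P_v$ be a counterexample that is minimal under inclusion. Since $L\ne H_j$, we have $L\notin R_i$. Hence $P_w=\{L\}$ for some $w\ne v$. Then $\bigcup P^j_w=L$ and $L\notin P^j_w$. So all members of $P^j_w$ are proper subsets of $L$, and all of them are moved. By minimality they are subsets of $Y$. Thus $L\subseteq Y$, a contradiction. The claim follows.

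Now let $H_j\in P_u$. Then $P_u\subseteq R_i$ and $H_j\subseteq\bigcup P^j_u$. Each member of $P^j_u$ either lies in $P_u-\{H_j\}$ or is moved. In both cases it is a subset of $Y$. Hence $H_j\subseteq Y$, and $R_i$ absorbs $H_j$. ■

It follows that, above the threshold, only a bounded part of a class can cause ambiguity.

**Theorem 10.** *Suppose $m>n/2+1$, $\mathcal L$ is groupable and $|\mathcal L|>n$.*

(a) *At most $2d+1$ irreducible members, and fewer than $2^{2d+1}$ members altogether, have a small cover.*

(b) *If $\mathcal L$ is infinite, then there is $\mathcal F\subseteq\mathcal L$ with $|\mathcal F|\le(2d+1)(2d+2)$ such that no member of $\mathcal L-\mathcal F$ has a small cover in $\mathcal L-\mathcal F$. In particular, distinct $n$-element subsets of $\mathcal L-\mathcal F$ have distinct unions.*

**Proof.** (a) Let $\mathcal X$ be the set of members with a small cover. A member that is properly contained in another belongs to $\mathcal X$. So, by Proposition 8(b), each member of $\mathcal X$ is the union of a non-empty set of irreducible members of $\mathcal X$. If there are any such irreducible members, choose $H_0$ among them with $c(H_0)$ largest. Since $n\ge2d+3$, Proposition 9 leaves at most $2d$ others. Both bounds follow.

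(b) Let $A_1\subset\dots\subset A_k$ be a chain in $\mathcal X$. In the infinite subclass $\{A_1,\dots,A_k\}\cup(\mathcal L-\mathcal X)$, the only proper subsets of $A_j$ are the earlier members of the chain. There $A_1,\dots,A_{k-1}$ are irreducible and have small covers. By (a), $k\le2d+2$.

Put $\mathcal L_0=\mathcal L$. Let $\mathcal F_i$ be the set of members of $\mathcal L_i$ that, relative to $\mathcal L_i$, are irreducible and have a small cover. Put $\mathcal L_{i+1}=\mathcal L_i-\mathcal F_i$. Then $\mathcal F_i\subseteq\mathcal X$, and $|\mathcal F_i|\le2d+1$ by (a).

A member of $\mathcal F_{i+1}$ has a small cover in $\mathcal L_i$ and is not in $\mathcal F_i$. So it is reducible in $\mathcal L_i$, and by Proposition 8(b) it properly contains a member of $\mathcal F_i$. The bound on chains now gives $\mathcal F_{2d+2}=\emptyset$. By Proposition 8(b) again, no member of $\mathcal L_{2d+2}$ has a small cover in that class. Take $\mathcal F=\mathcal F_0\cup\dots\cup\mathcal F_{2d+1}$. The last assertion follows from (F3). ■

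We now return to learning. Above the threshold, a behaviourally correct learner for an indexed family can always be replaced by one that converges.

**Theorem 11.** *Suppose $m>n/2+1$ and $r\ge1$. For an indexed family $\mathcal L$, the following are equivalent.*

(a) $\mathcal L\in[m,r,n]\mathbf{MultEx}$.

(b) $\mathcal L\in[m,r,n]\mathbf{MultBc}$.

(c) *$\mathcal L$ is $(m,r,n)$-groupable and $\mathcal L^n\in\mathbf{TxtEx}$.*

**Proof.** All three statements hold if $|\mathcal L|\le n$, so assume $|\mathcal L|>n$. Each statement implies groupability. We may therefore assume, by Theorem 10, that the set $\mathcal X$ of members with a small cover is finite. Fix indices for its members. Clearly (a) implies (b).

(b) implies (c). Let $\mathbf M$ witness (b). By Proposition 5 and Theorem 3, it suffices to enumerate a tell-tale for $U=\bigcup P$, given indices for $P$.

Call a sequence $\sigma$ with content in $U$ *good* if the following holds for every extension $\tau$ of $\sigma$ with content in $U$: each grammar in $\mathbf M(\tau)$ enumerates a subset of the union of some set of at most $d+1$ members of $P$. A good sequence exists. Otherwise we could alternately extend to a violation and append the next element of $U$, and $\mathbf M$ would be wrong infinitely often on the resulting text. Failure to be good is an r.e. condition.

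Examine the sequences with content in $U$ in a fixed effective order. Enumerate the content of the current one into $T$, and pass to the next one only when the current one is found not to be good. This process stays forever at the first good sequence $\sigma$. In addition, for each $Q\subseteq P\cup\mathcal X$, enumerate into $T$ the least element of $U-\bigcup Q$, if there is one. Then $T$ is a finite subset of $U$, and it is r.e. uniformly in $P$.

Suppose $|Q|=n$ and $T\subseteq\bigcup Q\subseteq U$. Extend $\sigma$ to a text for $\bigcup Q$. On this text $\mathbf M$ eventually outputs a grouping of $Q$. Since $\sigma$ is good, each member of $Q$ is contained in a union of at most $d+1$ members of $P$. Hence $Q\subseteq P\cup\mathcal X$, and the second part of the definition of $T$ gives $\bigcup Q=U$. So $T$ is a tell-tale.

(c) implies (a). By (F3), every representation of $\bigcup P$ is a subset of $P\cup\mathcal X$. The oracle $K$ decides equality of finite unions of members of $\mathcal L$. It can therefore list all representations and find a safe partition. Apply Proposition 6(b) with $O=\emptyset$. ■

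We can now state our main result. Above the threshold, coarse learnability implies learnability of the individual languages, apart from a bounded number of exceptions.

**Theorem 12.** *Suppose $m>n/2+1$. Let $\mathcal L$ be an infinite class that is either an indexed family in $[m,n]\mathbf{MultBc}$ or a limit-r.e. class in $[m,n]\mathbf{MultEx}$. Then*
$$\mathcal L-\mathcal F\in[n,n]\mathbf{MultEx}$$
*for some $\mathcal F\subseteq\mathcal L$ with $|\mathcal F|\le(2d+1)(2d+2)$.*

**Proof.** In both cases $\mathcal L$ is groupable and $\mathcal L^n\in\mathbf{TxtEx}$; in the first case this uses Theorem 11. Take $\mathcal F$ from Theorem 10(b). The class $\mathcal L-\mathcal F$ is limit-r.e., its unions are learnable, and its representations are unique. So the partition into singletons is always safe, and Proposition 6(b) applies. ■

Some assumption on the presentation of $\mathcal L$ is necessary. For $m<n$, the class constructed in [8, Theorem 7] lies in $[m,n]\mathbf{MultEx}$ and devotes a separate finite part to defeating each candidate for $[n,n]$-learning. Every learner has infinitely many indices, so no finite deletion helps.

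## 4. Learning languages in few groups

In this section we show that the threshold cannot be lowered for any $n$.

The *sum* of classes $\mathcal C_i$ of non-empty sets is the class of all sets $\{i\}\times F$ with $F\in\mathcal C_i$. We use two kinds of summands. The first is $\mathcal N=\{\{0\},\{0,1\}\}$. For the second, fix distinct numbers $h$ and $x_b,y_b,z_b$, for $1\le b<n$. For $S\subseteq\{1,\dots,n-1\}$, put
$$G_b=\{x_b,y_b,z_b\},\qquad J_S=\{h\}\cup\{y_b\mid b\notin S\}\cup\{z_b\mid b\in S\},$$
$$\mathcal G_S=\{G_1,\dots,G_{n-1},J_\emptyset,J_S\}.$$

**Proposition 13.** *Suppose $m<n$ and $m\le(n+1)/2$.*

(a) *A sum is groupable if each of its summands is a subclass of some $\mathcal G_S$ with $|S|=d$.*

(b) *In a common grouping of $\{G_1,\dots,G_{n-1},J_\emptyset\}$ and $\{G_1,\dots,G_{n-1},J_S\}$, the entry containing $h$ also contains $x_b$ for every $b\in S$.*

**Proof.** (a) Fix a union $U$ of $n$ members. In each summand, $U$ determines which sets $G_b$ are used and whether at least one of $J_\emptyset,J_S$ is used. Call the summand *full* if all $G_b$ with $b\in S$ and at least one of $J_\emptyset,J_S$ are used. If some $G_b$ with $b\in S$ is unused, then $y_b$ and $z_b$ reveal which of $J_\emptyset,J_S$ are used. So all representations agree on the summands that are not full.

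A full summand contributes at least $d+1$ languages, and $2(d+1)>n$. Hence there is at most one. If there is none, or if a representation uses both $J_\emptyset$ and $J_S$ in it, then the representation is unique. Otherwise every representation uses exactly one of the two. Put it in one block with the sets $G_b$, $b\in S$, and leave all other languages alone. This gives a safe grouping with $n-d=m$ entries.

(b) Let $b\in S$, and suppose that the entry omits $x_b$. Then neither of the corresponding blocks contains $G_b$. The union of the first block omits $z_b$, while the union of the second contains it, a contradiction. ■

At and below the threshold, the hierarchy remains strict after any finite deletion.

**Theorem 14.** *Suppose $m<n$ and $m\le n/2+1$. There is an infinite indexed family of finite languages in $[m,n]\mathbf{MultEx}$ such that no cofinite subclass is in $[m+1,n]\mathbf{MultBc}$, even for non-recursive learners.*

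**Proof.** *Case 1: $m\le(n+1)/2$.* Take the sum of infinitely many copies of one class $\mathcal G_S$ with $|S|=d$. It is groupable by Proposition 13(a). A cofinite subclass contains a whole copy, so it is not $(m+1,n)$-groupable, by Proposition 13(b).

*Case 2: $m=n/2+1$.* Take the sum of infinitely many copies of $\mathcal N$. A union of $n$ members meets $k\ge n/2$ summands. If $k>n/2$, then grouping by summands is safe. If $k=n/2$, then the representation is unique. So the class is groupable.

In a cofinite subclass, choose $m$ whole copies. Their $m$ larger languages, together with any $d$ of their smaller ones, represent the same union, and $0<d<m$. Each smaller language is omitted by some representation. Hence an entry of a safe grouping that contains $(i,0)$ also contains $(i,1)$. So there are at most $m$ entries.

In both cases the representations of a given finite set can be computed. A learner may thus output the first safe grouping of the data seen so far, whenever there is one. The negative statement follows from Proposition 5. ■

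The number of deletions in Theorem 12 must grow with $d$. Take the sum of $d+1$ copies of $\mathcal N$ and infinitely many copies of $\{\{0\}\}$. Grouping by summands gives at least $m$ groups, unless all copies of $\mathcal N$ are used completely, in which case the representation is unique. So this class is in $[m,n]\mathbf{MultEx}$. For $n\ge3$, any two whole copies of $\mathcal N$ give a union with two representations. Thus at least $d$ languages must be deleted.

For the remaining examples we spread languages along branches of a tree. A *branch* is an infinite sequence $\beta$ of natural numbers that is eventually zero. Let $[\beta]$ be the set of its non-empty finite prefixes. A language of pairs *lies on* $\beta$ if its set of first components is exactly $[\beta]$.

Put $\beta_e=e\,0\,0\cdots$. Given uniformly $\Pi_1$ statements $\theta(e,j)$, define
$$\beta_{e,j}=\begin{cases} e\,0^t\,(j+1)\,0\,0\cdots&\text{if }\theta(e,j)\text{ is first refuted at step }t,\\ \beta_e&\text{if }\theta(e,j)\text{ is true.}\end{cases}$$
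These branches are uniformly recursive.

**Proposition 15.** *From a text for a finite union of languages that lie on branches, the set of these branches can be found in the limit.*

**Proof.** Among the first components seen so far, take those that are maximal in the prefix order, and extend them by zeros. This is correct once, for each input branch, a prefix has appeared that includes all its non-zero entries and lies on no other input branch. ■

We call a prefix *private* if it lies on exactly one input branch. The next theorem shows that Theorem 11 also needs its threshold. The case $n=1$ is known; see [1,2].

**Theorem 16.** *Suppose $m\le n/2+1$. There is an infinite indexed family in $[m,n]\mathbf{MultBc}$ such that no cofinite subclass is in $[1,n]\mathbf{MultEx}$.*

**Proof.** Let $\theta(e,j)$ say that $j$ is the least number with $W_{e,j}=W_e$. The family consists of all languages
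$$B_e=[\beta_e]\times\{0,1\},\qquad A_{e,j}=([\beta_{e,j}]\times\{0\})\cup\{(\tau,1)\mid\tau\in[\beta_{e,j}],\ |\tau|\le j\}.$$
The branch $\beta_e$ carries $B_e$ and, if $W_e$ is finite, one proper subset $A_{e,j}$. Any other branch in use carries just one language, whose indices can be read off the branch.

Let $X_{e,\ell}$ consist of $[\beta_e]\times\{0\}$ and all pairs $(\tau,1)$ such that $\tau\in[\beta_e]$ and $\theta(e,j)$ is false for every $j$ with $\ell\le j<|\tau|$. These sets are uniformly r.e. If $\theta(e,j)$ holds for some $j\ge\ell$, then $X_{e,\ell}=A_{e,j}$. Otherwise $X_{e,\ell}=B_e$.

The learner finds the $k\ge n/2$ input branches in the limit. If $k=n/2$, then each of them is a branch $\beta_e$ carrying two input languages, and the learner outputs grammars for $B_e$ and $X_{e,0}$.

If $k>n/2$, then $k\ge m$, and the learner outputs one grammar for each branch. For a branch not of the form $\beta_e$, it uses the only language on that branch. For $\beta_e$ it uses $X_{e,\ell}$, where $\ell$ is the greatest length of a private $\tau\in[\beta_e]$ for which $(\tau,1)$ has appeared, or $0$ if there is none. If $B_e$ is an input language, then $\ell$ tends to infinity, and eventually $X_{e,\ell}=B_e$. Otherwise the only input language on $\beta_e$ is some $A_{e,j}$. Then $\ell\le j$ and $X_{e,\ell}=A_{e,j}$. Thus the learner succeeds.

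Now suppose that $\mathbf M$ $\mathbf{TxtEx}$-identifies the unions of $n$ members of a cofinite subclass. For all large $e$, the oracle $K$ finds a stabilizing sequence $\sigma$ for $\mathbf M$ on $B_e\cup\dots\cup B_{e+n-1}$. Let $\ell$ bound the lengths of the strings in $\sigma$. If $\theta(e,j)$ held for some $j\ge\ell$, then replacing $B_e$ by $A_{e,j}$ would give a strictly smaller union containing $\mathrm{content}(\sigma)$. The learner $\mathbf M$ would fail on that union. Hence $W_e$ is finite iff $W_e=W_{e,\ell}$. This makes finiteness of $W_e$ decidable in $K$, which is impossible. ■

## 5. Some extensions

Call an indexed family $\mathcal L$ *$(m,n)$-admissible* if it is groupable and $\mathcal L^n\in\mathbf{TxtEx}$. By Theorem 3, the second requirement is a tell-tale condition. Every indexed family in $[m,n]\mathbf{MultEx}$ is admissible, and Theorem 11 gives the converse for $m>n/2+1$. We now settle the converse for all other $m$.

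The boundary value $m=n/2+1$ needs its own structure result. It says that infinitely many unstable languages can arise only from nested pairs, as in the sum of copies of $\mathcal N$. We use the $\Delta$-system lemma [6]: an infinite family of sets of bounded finite size has an infinite subfamily in which all pairwise intersections are equal.

**Proposition 17.** *Suppose $n=2d+2$ and $\mathcal L$ is groupable. Then at least one of the following holds.*

(a) *Only finitely many members are unstable.*

(b) *Every member properly contains at most one member, and every small cover of a member $H$ includes a superset of $H$.*

**Proof.** If $d=0$, then no member is unstable. Assume $d\ge1$.

*Case 1: infinitely many members are properly contained in other members.* We prove (b).

By Proposition 8(b), there are pairs $A_i\subset B_i$, $i\in N$, with distinct irreducible $A_i$. By Proposition 8(a), each $B_j$ contains at most $n$ of the $A_i$. By Ramsey's theorem we may therefore assume that $A_i\not\subseteq B_j$ for $i\ne j$. Since $c(A_i)=1$, Proposition 9 gives:

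$(*)$ In a subclass that contains infinitely many of the pairs, no member $H$ has $2\le c(H)\le d+1$.

For a finite set $G\subseteq\mathcal L$, let $\mathcal L_G$ consist of $G$ and all pairs whose $A_i$ is contained in no member of $G$. By Proposition 8(a), only finitely many pairs are lost. In $\mathcal L_G$, nothing properly contains $B_i$, and only $B_i$ properly contains $A_i$. Apply $(*)$ to $\mathcal L_G$ and to $\mathcal L_G-\{B_i\}$. It follows that, in $\mathcal L_G$, the language $B_i$ has no small cover, and every small cover of $A_i$ includes $B_i$.

Suppose that $Z$ properly contains two members $Y_1,Y_2$. By Proposition 8(b), we may take them to be irreducible. Let $G=\{Z,Y_1,Y_2\}$, and let $R$ consist of $G$ and $d$ pairs from $\mathcal L_G$. Then $|R|=n+1$, and removing $Y_1$, $Y_2$ or any $A_i$ leaves a representation of $\bigcup R$.

Consider $P=R-\{Y_1\}$. By (F3), $Y_2$ is not alone. The block of $A_i$ has the same union as a small cover of $A_i$, so this union contains $B_i$. Since $B_i$ has no small cover, $B_i$ belongs to the block of $A_i$. Thus $2d+1$ members of $P$ are not alone, contrary to (F1). This proves the first half of (b).

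Suppose next that $C$ is a small cover of $H$ that includes no superset of $H$. Let $G=C\cup\{H\}$. By the first half of (b), no $A_i$ or $B_i$ from the pairs of $\mathcal L_G$ contains $H$. So $2\le c(H)\le d+1$ in $\mathcal L_G$, contrary to $(*)$.

*Case 2: only finitely many members are properly contained in other members.* Let $E$ consist of these members and the reducible members. By Proposition 8(b), $E$ is finite. We assume that (a) fails and derive a contradiction.

Let $0\le s\le p$ and $1\le p\le d+1$. A *flower of type $(s,p)$* consists of a *core* $\Gamma\subseteq\mathcal L$ of size $p-s$ and *petals* $S_i=D_i\cup\{H_i\}\subseteq\mathcal L$ with $|D_i|=s$. The core and the petals are pairwise disjoint, and $\Gamma\cup D_i$ is a cover of $H_i$. A type is *frequent* if it has flowers with arbitrarily many petals.

By (F3), infinitely many members have small covers. By the $\Delta$-system lemma, some type is frequent. Let $(s,p)$ be the lexicographically least frequent type. Since $E$ is finite, $p\ge2$.

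**Claim 18.** *Let $\Gamma,S_1,\dots,S_v$ be pairwise disjoint subsets of $\mathcal L$, each of size at most $n$. If $v$ is large enough, then one can select $n+1$ of the $S_i$, all disjoint from $E$, with the following property. Let $C$ be a small cover of a member of a selected $S_i$, drawn from $\Gamma$ and the selected sets. Then $(|C\cap S_i|,|C|)$ is lexicographically at least $(s,p)$.*

**Proof.** Let $b$ bound the number of petals in flowers whose types are not frequent. Select a sequence of $n+1$ distinct indices uniformly at random, and condition on all but one of them, say $i$. There are at most $2^{n(n+1)}$ possibilities for $C-S_i$, and at most $d+2$ for $|C\cap S_i|$. For each combination, the values of $i$ that violate the inequality give a flower with core $C-S_i$ whose type is not frequent. So at most $b(d+2)2^{n(n+1)}+|E|$ values of $i$ are unsuitable. This bound does not depend on $v$. For large $v$, all selected indices are therefore suitable with positive probability. □

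*Case 2.1: $s\le d$.* Apply Claim 18 to a large flower of type $(s,p)$, and name the selected petals $S_0,\dots,S_n$. Within this smaller flower, every small cover of $H_i$ includes $D_i$ and has at least $p$ members.

Since $p+s+1\le n$, we can write $n-p=a(s+1)+\ell$ with $a\ge1$ and $0\le\ell\le s$. Choose $D\subseteq D_{a+1}$ of size $\ell$, and put
$$P=\Gamma\cup D_0\cup S_1\cup\dots\cup S_a\cup D .$$
Then $|P|=n$. Replacing any one of $H_1,\dots,H_a$ by $H_0$ gives another representation of $\bigcup P$. If $\ell=s$, then so does replacing it by $H_{a+1}$. By (F3), $H_1,\dots,H_a$ are not alone in $P$, and some block of $P$ covers $H_0$. This block has at least $p\ge2$ members. By (F2),

$(**)$ at most $n-p$ members of $P$ are not alone.

Suppose $s=0$. Then $a=n-p$, so by $(**)$ the block that covers $H_0$ is a subset of $\{H_1,\dots,H_a\}$. The numbering of the petals was arbitrary. Hence each of $H_0,\dots,H_n$ is covered by the others, and any $n$ of them represent the same union. By (F3), no member of such a representation is alone. This contradicts (F1).

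Suppose $s\ge1$. Let $0\le i\le a$, or let $i=a+1$ if $\ell=s$. Among the representations just described, one contains $H_i$ and another, say $Q$, omits it. So some block $Q_u$ covers $H_i$, and $D_i\subseteq Q_u$. Suppose that $P_w=\{L\}$ for some $L\in D_i$. Since $L$ is irreducible, $L\in Q_w$, and so $w=u$. This gives $H_i\subset L$, contrary to $H_i\notin E$. Thus no member of $D_i$ is alone in $P$.

If $\ell<s$, then at least $s+a(s+1)>n-p$ members of $P$ are not alone. If $\ell=s$, then at least $2s+a(s+1)>n-p$ are not alone. Both contradict $(**)$.

*Case 2.2: $s=p=d+1$.* For each unstable $H_i$, there are blocks $C_i,C_i'$ of size at most $d+1$, with equal unions, such that $H_i\in C_i-C_i'$. By the $\Delta$-system lemma, we may assume that $C_i\cup C_i'=\Gamma\cup S_i$, where $\Gamma$ and the $S_i$ are pairwise disjoint and $H_i\in S_i$. Apply Claim 18. Within $\Gamma$ and the selected sets, each small cover of a member of $S_i$ is a subset of $S_i$ of size $d+1$.

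In particular, $C_i'$ is such a subset. Since $H_i\in C_i-C_i'$ and $|C_i|\le d+1$, some member of $C_i'$ lies outside $C_i$. That member is covered by $C_i$, so $C_i$ is also such a subset.

For two selected indices $i\ne j$, the sets $C_i\cup C_j$ and $C_i'\cup C_j'$ therefore represent the same union. By (F3), the second has a block covering $H_i$ and a block covering $H_j$. These blocks must be $C_i'$ and $C_j'$. So no member of it is alone, contrary to (F1). ■

**Theorem 19.** *Suppose $m=1$ or $m>(n+1)/2$. An indexed family is in $[m,n]\mathbf{MultEx}$ iff it is $(m,n)$-admissible.*

**Proof.** The case $m=1$ is immediate. By Theorem 11, it remains to prove sufficiency for $m=n/2+1$. By Proposition 6(b), we need only find a safe partition of a given representation $P$, using $K$.

If Proposition 17(a) holds, then every representation of $\bigcup P$ consists of members of $P$ and of a fixed finite set. We proceed as in Theorem 11.

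Suppose that Proposition 17(b) holds. By (F3), each member of one representation is contained in some member of any other. So all representations have the same inclusion-maximal members, say $k$ of them. Each of these contains at most one other member of $\mathcal L$, so $k\ge n/2$. If $k>n/2$, then the maximal members form a safe grouping: put each remaining language into the block of a maximal superset. If $k=n/2$, then the representation is unique, and the partition into singletons is safe. The oracle $K$ decides all the inclusions involved. ■

For the remaining values of $m$, a safe grouping may exist for every input although no learner can settle on one. We determine the exact strength needed to make this choice.

Write $O'\gg K$ if $O'$ computes a total $\{0,1\}$-valued function $f$ with $f(e)\ne\varphi^K_e(e)$ whenever the latter is defined. Equivalently, $O'$ has PA degree relative to $K$. By a theorem of Jockusch [10], relativized to $K$, the condition is unchanged if $f$ may have any finite range. It fails when $O'\equiv_T K$. Jockusch and Stephan [11] showed that it describes the degrees of sets that are cohesive for the primitive recursive sets, and that some of these degrees are not high.

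**Theorem 20.** *Suppose $2\le m\le(n+1)/2$. Every $(m,n)$-admissible family is in $[m,n]\mathbf{MultBc}$. Moreover, the following are equivalent for each oracle $O$.*

(a) $O'\gg K$.

(b) *Every $(m,n)$-admissible family is in $[m,n]\mathbf{MultEx}[O]$.*

(c) *Every $(m,n)$-admissible family is in $[2,n]\mathbf{MultEx}[O]$.*

**Proof.** Let $\mathcal L$ be admissible. A partition $\pi$ of $P$ into at least $m$ blocks is safe iff every tuple of $n$ indices repeats a language, or has a different union, or has a partition with the same block unions. This is a $\Pi_2$ condition. So there are uniformly r.e. sets $Z_{P,\pi}$ that are infinite exactly when $\pi$ is safe.

A $\mathbf{MultBc}$-learner finds $P$ in the limit, by Proposition 6(a). At time $t$ it outputs grammars for the block unions of the partition $\pi$ whose set $Z_{P,\pi}$ is largest after $t$ steps. Eventually it uses only safe partitions.

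(a) implies (b). Let $f\le_T O'$ be a $\{0,1\}$-valued witness to (a). Suppose that at least one of two given $\Pi_2$ statements $\psi_0,\psi_1$ is true. Compute $e$ such that $\varphi^K_e(e)$ searches for a refutation of either statement and returns the number of the first one refuted. Then $\psi_{f(e)}$ is true. Since $\Pi_2$ is closed under finite disjunctions, repeated use of this step selects a true statement from any finite list that contains one. Thus $O'$ finds a safe partition, and Proposition 6(b) applies.

Clearly (b) implies (c).

(c) implies (a). For $1\le b<n$, fix $S(b)\subseteq\{1,\dots,n-1\}$ with $b\in S(b)$ and $|S(b)|=d$. Choose uniformly $\Pi_1$ statements $\theta$ such that
$$\varphi^K_e(e)=b\iff(\exists j)\ \theta(e,\langle b,j\rangle).$$
Let $\mathcal L$ be the indexed family of all languages
$$[\beta_e]\times G_b,\qquad[\beta_e]\times J_\emptyset,\qquad[\beta_{e,\langle b,j\rangle}]\times J_{S(b)},$$
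where $e,j\in N$ and $1\le b<n$.

A finite union of members has the form $\bigcup_\beta[\beta]\times F_\beta$. Its branches can be found in the limit, by Proposition 15. The finite set $F_\beta$ consists of the second components that occur with private prefixes of $\beta$, so it can be found in the limit too. Hence $\mathcal L^n\in\mathbf{TxtEx}$.

It also follows that two finite unions are equal iff they have the same branches and the same sets $F_\beta$. So $\mathcal L$ satisfies the same equalities between finite unions as a sum with one summand for each branch. Since $\varphi^K_e(e)$ has at most one value, each summand is a subclass of some $\mathcal G_{S(b)}$. By Proposition 13(a), $\mathcal L$ is groupable, and hence admissible.

Let $\mathbf M^O$ witness (c) for $\mathcal L$. Given $e$, the oracle $O'$ finds the final hypothesis of $\mathbf M^O$ on a uniformly recursive text for
$$U_e=[\beta_e]\times(G_1\cup\dots\cup G_{n-1}\cup J_\emptyset).$$
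This hypothesis denotes a grouping, with at least two entries, of the displayed representation. Let $\tau$ be the prefix of $\beta_e$ of length one. Each of the points $(\tau,h)$ and $(\tau,x_b)$ belongs to exactly one entry. By enumerating the entries, we find some $b$ for which $(\tau,h)$ and $(\tau,x_b)$ belong to different entries. Put $f(e)=b$.

Suppose $\varphi^K_e(e)=b$. Then $[\beta_e]\times J_{S(b)}$ belongs to $\mathcal L$, and it can replace $[\beta_e]\times J_\emptyset$ in the representation of $U_e$. The final hypothesis must fit both representations. Since $b\in S(b)$, this contradicts Proposition 13(b).

Thus $f\le_T O'$ has finite range and satisfies $f(e)\ne\varphi^K_e(e)$ for all $e$. By [10], $O'\gg K$. ■

## 6. Conclusions

We have determined the parameters for which, on indexed families, coarse classification keeps an advantage over complete classification after every finite deletion. They are exactly those with $m<n$ and $m\le n/2+1$. For larger $m$, the advantage is confined to $O((n-m)^2+1)$ languages. For $2\le m\le(n+1)/2$, coarse classification also has a difficulty that is absent at both ends of the scale: the learner must choose among groupings whose safety it cannot decide in the limit.

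Some questions remain open. The optimal number of deletions in Theorem 12 lies between $d$ and $(2d+1)(2d+2)$, and we do not know whether it is linear in $d$. For $2\le m\le n/2+1$, we have not characterized the indexed families in $[m,n]\mathbf{MultBc}$. We have also not determined how a bound on the size of the groups changes the boundary between Theorems 19 and 20.

## References

[1] D. Angluin, Inductive inference of formal languages from positive data, Information and Control 45 (1980) 117–135.

[2] G. Baliga, J. Case, S. Jain, The synthesis of language learners, Information and Computation 152 (1999) 16–43.

[3] L. Blum, M. Blum, Toward a mathematical theory of inductive inference, Information and Control 28 (1975) 125–155.

[4] H.-B. Chen, F.K. Hwang, Exploring the missing link among $d$-separable, $\bar d$-separable and $d$-disjunct matrices, Discrete Applied Mathematics 155 (2007) 662–664.

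[5] M. Csűrös, M. Ruszinkó, Single-user tracing and disjointly superimposed codes, IEEE Transactions on Information Theory 51 (2005) 1606–1611.

[6] P. Erdős, R. Rado, Intersection theorems for systems of sets, Journal of the London Mathematical Society 35 (1960) 85–90.

[7] E.M. Gold, Language identification in the limit, Information and Control 10 (1967) 447–474.

[8] S. Jain, E. Kinber, Learning multiple languages in groups, Theoretical Computer Science 387 (2007) 67–76.

[9] S. Jain, Y.K. Ng, T.S. Tay, Learning languages in a union, Journal of Computer and System Sciences 73 (2007) 89–108.

[10] C.G. Jockusch, Degrees of functions with no fixed points, in: Logic, Methodology and Philosophy of Science VIII, North-Holland, 1989, pp. 191–201.

[11] C.G. Jockusch, F. Stephan, A cohesive set which is not high, Mathematical Logic Quarterly 39 (1993) 515–530; correction, 43 (1997) 569.

[12] W.H. Kautz, R.C. Singleton, Nonrandom binary superimposed codes, IEEE Transactions on Information Theory 10 (1964) 363–377.

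[13] H. Rogers, Theory of Recursive Functions and Effective Computability, McGraw-Hill, 1967.

[14] B.A. Trakhtenbrot, On the frequency computation of functions, Algebra i Logika 2 (1963) 25–32 (in Russian).

[15] K. Wright, Identification of unions of languages drawn from an identifiable class, in: Proceedings of the Second Annual Workshop on Computational Learning Theory, Morgan Kaufmann, 1989, pp. 328–333.

[16] C. Zhang, Equal unions with prescribed group sizes, arXiv:2612.20513, 2026.
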